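# FINITE ELEMENT METHODS FOR PDE-CONSTRAINED OPTIMIZATION WITH MEASURABLE BOUNDS ON THE GRADIENT OF THE STATE: CONVERGENCE AND ITS FAILURE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear finite elements are applied to elliptic optimal control problems with $L^2$-controls and the constraint $|\nabla y|\le\psi$. The bound $\psi\in L^2(\Omega)$ is only assumed to stay away from zero, and it is replaced by its element averages. Smooth functions need not be dense in the feasible set. Nevertheless, on quasi-uniform meshes of convex polytopes, convergence is proved for every such $\psi$ in dimension at most two, and for every bounded one in dimension three. The same holds on non-convex Lipschitz polytopes if the optimal state belongs to $H^2$. In dimension three, boundedness cannot be weakened to any integrability condition: on uniform meshes of a cube the method may fail to converge although the constraint is inactive. The convergence proof rests on a level set estimate for Lagrange multipliers.

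*Mathematics subject classification:* 65N30, 49M25, 49N15, 49K20, 42B20.

*Key words:* Finite element method, Pointwise gradient constraints, Measurable bounds, Lagrange multipliers, Singular integrals, Non-convergence.

## 1. Introduction

We are concerned with the optimal control problem

$$\left\{\begin{array}{ll}\text{minimize}& J(y,u):=\frac12\|y-y_d\|_0^2+\frac\alpha2\|u\|_0^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\ \text{subject to}& Ay=u+f,\qquad |\nabla y|\le\psi\ \text{ a.e. in }\Omega.\end{array}\right.\tag{P}$$

Here $\Omega\subset\mathbb R^n$, $n\in\{1,2,3\}$, is a bounded Lipschitz polytope, $\alpha>0$, and $y_d,f\in L^2(\Omega)$. The operator is $A=-\operatorname{div}(a\nabla\cdot)+d$, with $a$ symmetric, uniformly positive definite and Lipschitz, and $0\le d\in L^\infty(\Omega)$. Of the bound we require only $\psi\in L^2(\Omega)$ and $\psi\ge\underline\psi$ for a constant $\underline\psi>0$. Since $u=-f$ is feasible, (P) has a unique solution $(y,u)$.

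Discontinuous bounds arise when the admissible stress changes from one material to another. Hintermüller, Hinze and Hoppe [12] admit exactly the above class of bounds. They discretize (P) by linear finite elements, replace $\psi$ by its mean value on each element, and use the Fenchel dual in place of a Slater condition. Their analysis is a posteriori, and their estimates contain a term involving the exact multiplier. We ask for which $\psi$ this scheme converges at all.

To our knowledge, the available theory does not decide this. The optimality theory of [4] works with continuously differentiable states, and the a priori estimates in [7, 10, 17, 18, 21] concern constant bounds. For variable bounds, convergence of discretized constraint sets is usually derived from the density of smooth feasible functions. The work closest to ours is [13], see also [16], where this route is developed for continuous and certain discontinuous bounds and counterexamples to density are given. Examples of non-convergence of gradient-constrained sets in $W_0^{1,p}$ appear in [1]. In our setting density fails already for a bound with two values (Remark 4.1).

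We obtain the following answer for quasi-uniform meshes.

- Suppose that $y\in H^2(\Omega)$, as is always the case for convex $\Omega$. Then the scheme converges for every $\psi$ if $n\le2$, and for every bounded $\psi$ if $n=3$ (Theorem 4.1).
- For $n=3$ and any prescribed nondecreasing function $\Phi$, there are a bound with $\int_\Omega\Phi(\psi)\,dx<\infty$ and data for which the scheme does not converge on the standard uniform meshes of the unit cube (Theorem 5.1).

No rates of convergence are claimed. The case $n\le2$ is the easier one. For $n=3$, the interpolant of a feasible state may violate the bound by a fixed amount on $o(1/h)$ elements, and one has to show that multipliers cannot concentrate there. We do so by testing with functions of $y+\boldsymbol\xi\cdot x$ and averaging over $\boldsymbol\xi$. This averaging is borrowed from Kaufman's proof of the projection theorem [15], and the resulting quadratic estimate was suggested by the interaction Morawetz inequality [6].

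Section 2 contains this estimate and a consequence for the dual problem of [12]. Section 3 introduces the discrete problem and reduces its convergence to an interpolation property, which is established in Section 4. Section 5 presents the counterexample.

**Notation.** The norms of $L^2(\Omega)$, $H^1(\Omega)$, $H^2(\Omega)$ are $\|\cdot\|_0$, $\|\cdot\|_1$, $\|\cdot\|_2$, and $(\cdot,\cdot)$ is the $L^2$-inner product. We write $\|\cdot\|_{0,T}$ for the norm of $L^2(T)$. The bilinear form of $A$ is $a(\cdot,\cdot)$, and $G=A^{-1}:L^2(\Omega)\to H_0^1(\Omega)$. We put
$$W:=H^2(\Omega)\cap H_0^1(\Omega),\qquad K:=\{v\in W:|\nabla v|\le\psi\text{ a.e.}\},$$
and equip $W$ with the inner product $(D^2v,D^2w)$, whose norm is equivalent to $\|\cdot\|_2$. Further, $\mathcal M$ is the Hardy–Littlewood maximal operator, and $\mathcal H^1_\infty(E)$ is the infimum of $\sum_i\operatorname{diam}E_i$ over countable covers of $E$. Generic positive constants $c,C$ do not depend on $h$ or on the parameter $r$ below.

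## 2. Level Set Estimate, Dual Problem, and Multipliers

Throughout this section $n=3$.

### 2.1. A level set estimate

Let $\eta(t)=(\pi\cosh t)^{-1}$, so that $\eta$ is even, $\int\eta=1$ and $|\eta'|\le\eta$. For $r>0$ put
$$\eta_r(t)=r^{-1}\eta(t/r),\qquad F_r(t)=\int_{-\infty}^t\eta_r,\qquad\zeta_r=\eta_r*\eta_r.$$
Let $B=\{\boldsymbol\xi\in\mathbb R^3:|\boldsymbol\xi|<\underline\psi/4\}$. Fix $\chi=\chi_0^4$ with an even function $0\not\equiv\chi_0\in C_c^\infty(B)$. Then $|D^l\chi|\le C\chi^{1/2}$ for $l\le2$. For functions on $B\times\mathbb R$ we set
$$\|m\|_\chi^2:=\int_B\int_{\mathbb R}\chi(\boldsymbol\xi)\,|m(\boldsymbol\xi,s)|^2\,ds\,d\boldsymbol\xi.$$

Let $v\in W$ satisfy $|\nabla v|\le M$, and write $v_{\boldsymbol\xi}=v+\boldsymbol\xi\cdot x$. For a finite measure $\nu\ge0$ on $\bar\Omega$ define
$$m_r[\nu](\boldsymbol\xi,s):=\int\eta_r(v_{\boldsymbol\xi}-s)\,d\nu.$$
This is the mollified image of $\nu$ under $v_{\boldsymbol\xi}$. Integration in $s$ gives
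$$\|m_r[\nu]\|_\chi^2=\iint\omega_r\,d\nu\,d\nu,\qquad\omega_r(x,x'):=\int_B\chi\,\zeta_r\big(v_{\boldsymbol\xi}(x)-v_{\boldsymbol\xi}(x')\big)\,d\boldsymbol\xi,\tag{2.1}$$
where $0\le\omega_r\le C/r$ and $\omega_r(x,x)=c/r$.

For $(\boldsymbol\xi,s)\in B\times\mathbb R$ we use the test function
$$\phi:=F_r(v_{\boldsymbol\xi}-s)+F_r(v_{-\boldsymbol\xi}+s)-1=F_r(\boldsymbol\xi\cdot x+v-s)-F_r(\boldsymbol\xi\cdot x-v-s).\tag{2.2}$$
It belongs to $W$. With $\eta_\pm:=\eta_r(v_{\pm\boldsymbol\xi}\mp s)>0$ we have
$$\nabla\phi=\eta_+(\nabla v+\boldsymbol\xi)+\eta_-(\nabla v-\boldsymbol\xi).\tag{2.3}$$
In what follows, $\mathbf P$ stands for either $D^2v$ or $(\Delta v)\,\mathrm{id}$. In both cases $P_{ij}^2\le\mathbf P:D^2v\le3|D^2v|^2$.

**Lemma 2.1.** *For $i,j\in\{1,2,3\}$ let*
$$q_{ij}(\boldsymbol\xi,s):=\int_\Omega\eta_r'(v_{\boldsymbol\xi}-s)\,P_{ij}\,\partial_iv_{\boldsymbol\xi}\,\partial_jv_{\boldsymbol\xi}\,dx.$$
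*For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon,\Omega,M,\chi$, such that*
$$\|q_{ij}\|_\chi^2\le\varepsilon\,\|m_r[\mathbf P:D^2v\,dx]\|_\chi^2+C_\varepsilon\|v\|_2^2.$$

*Proof.* Extend $p:=P_{ij}$ by zero. Extend $v$ to $\mathbb R^3$ by Stein's operator [19, Chap. VI], which is bounded in $H^2$ and in $W^{1,\infty}$. Let $M'\le CM$ bound the extended gradient, and put $w=\mathcal M(|D^2v|)$. Then $\|w\|_{L^2(\mathbb R^3)}\le C\|v\|_2$ and $|p|\le Cw$, and we may assume $w>0$.

Write $z=x-x'$, and let primes on $p,v,w$ denote evaluation at $x'$. By [2], for a.e. $x,x'$,
$$|\nabla v-\nabla v'|+|z|^{-1}|v-v'-\nabla v\cdot z|\le C|z|(w+w').\tag{2.4}$$
With $\beta(\mathbf c)=c_ic_j$, integration in $s$ yields
$$\|q_{ij}\|_\chi^2=\iint p\,p'\,k(z,v-v',\nabla v,\nabla v')\,dx\,dx',\tag{2.5}$$
$$k(z,t,\mathbf a,\mathbf b):=-\int_B\chi(\boldsymbol\xi)\,\beta(\mathbf a+\boldsymbol\xi)\,\beta(\mathbf b+\boldsymbol\xi)\,\zeta_r''(t+\boldsymbol\xi\cdot z)\,d\boldsymbol\xi.$$
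For $\gamma\in C_c^\infty(B)$, integrating by parts $l$ times in the direction $z/|z|$ gives
$$\Big|\int_B\gamma\,\zeta_r^{(l)}(t+\boldsymbol\xi\cdot z)\,d\boldsymbol\xi\Big|\le|z|^{-l}\int_B|D^l\gamma|\,\zeta_r(t+\boldsymbol\xi\cdot z)\,d\boldsymbol\xi.\tag{2.6}$$
Moreover, $\int_B\zeta_r(t+\boldsymbol\xi\cdot z)\,d\boldsymbol\xi\le C/|z|$. Hence, for $|\mathbf a|,|\mathbf b|\le M'$,
$$|k|+|\nabla_{\mathbf b}k|+|z|\,|\partial_tk|\le C|z|^{-3}.\tag{2.7}$$
We split the integral (2.5) at $|z|=1/w(x)$.

(i) *The region $|z|>1/w(x)$.* By (2.6), the bound $|D^l\chi|\le C\chi^{1/2}$ and the Cauchy–Schwarz inequality, the kernel in (2.5) is at most $C|z|^{-5/2}\omega_r(x,x')^{1/2}$ in modulus. Thus
$$|p\,p'k|\le\varepsilon\,p^2p'^2\,\omega_r+C_\varepsilon|z|^{-5}.$$
By (2.1), the integral of the first term is at most $\varepsilon\|m_r[\mathbf P:D^2v\,dx]\|_\chi^2$. The second term contributes at most $C_\varepsilon\int w^2dx$.

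(ii) *Freezing the kernel in $|z|\le1/w(x)$.* Let $k_{\mathbf a}(z):=k(z,\mathbf a\cdot z,\mathbf a,\mathbf a)$. By (2.4) and (2.7), the kernel in (2.5) differs from $k_{\nabla v(x)}(z)$ by at most
$$C|z|^{-3}\min\{1,|z|(w+w')\}\le C|z|^{-5/2}\big(w^{1/2}+w'^{1/2}\big).$$
For any function $g$ we have $\int_{|z|\le R}|z|^{-5/2}|g(x-z)|\,dz\le CR^{1/2}\mathcal Mg(x)$. Therefore the difference contributes at most
$$C\int\big(w\,\mathcal Mw+w^{1/2}\mathcal M(w^{3/2})\big)\,dx\le C\int w^2dx,$$
by Hölder's inequality and the boundedness of $\mathcal M$ on $L^2$ and $L^{4/3}$.

(iii) *The frozen kernel.* We use the following standard theorem [8, Sect. 5.4]. Suppose that $|\kappa(z)|+|z||\nabla\kappa(z)|\le C_0|z|^{-3}$, and that the integrals of $\kappa$ over all annuli centered at $0$ are bounded by $C_0$ in modulus. Then the maximal operator
$$T^*_\kappa p(x)=\sup_{R_1<R_2}\Big|\int_{R_1<|z|<R_2}\kappa(z)\,p(x-z)\,dz\Big|$$
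has norm at most $CC_0$ on $L^2(\mathbb R^3)$.

In our case $k_{\mathbf a}=-\partial_i\partial_j\gamma_{\mathbf a}$, where
$$\gamma_{\mathbf a}(z)=\int\chi(\mathbf c-\mathbf a)\,\beta(\mathbf c)\,\zeta_r(\mathbf c\cdot z)\,d\mathbf c.$$
By (2.6), $|D_z^lD_{\mathbf a}^m\gamma_{\mathbf a}|\le C|z|^{-1-l}$ for $l\le3$, $m\le2$ and $|\mathbf a|\le M'$. So the components of $D^m_{\mathbf a}k_{\mathbf a}$ satisfy the hypotheses of the theorem, uniformly in $\mathbf a$ and $r$. The condition on annuli follows from the divergence theorem.

In the spirit of the treatment of variable kernels in [3], we now apply the embedding $H^2\subset C^0$ in the variable $\mathbf a$:
$$\sup_{|\mathbf a|\le M'}|T^*_{k_{\mathbf a}}p(x)|^2\le C\sum_{m\le2}\int_{|\mathbf a|\le M'}|T^*_{D^m_{\mathbf a}k_{\mathbf a}}p(x)|^2\,d\mathbf a.$$
The integral of the right-hand side over $x$ is at most $C\|p\|_0^2$. Since $k_{\mathbf a}$ is bounded for fixed $r$, we may let $R_1\to0$. Hence the frozen kernel contributes at most $C\|p\|_0^2$, which completes the proof. □

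**Proposition 2.1.** *Let $v\in W$ with $|\nabla v|\le M$, let $r>0$ and $g\in L^2(\Omega)$, and let $\nu\ge0$ be a finite measure on $\bar\Omega$. Suppose that the functions (2.2) satisfy*
$$(\mathbf P,D^2\phi)+\int(\eta_++\eta_-)\,d\nu\le(g,\phi)\qquad\text{for all }(\boldsymbol\xi,s)\in B\times\mathbb R.\tag{2.8}$$
*Then $\|m_r[\nu]\|_\chi\le C(\|v\|_2+\|g\|_0)$, where $C$ depends only on $\Omega,M,\chi$.*

*Proof.* Put $m=m_r[\nu+\mathbf P:D^2v\,dx]\ge0$ and $q=\sum_{i,j}q_{ij}$. Differentiating (2.3), we see that (2.8) reads
$$m(\boldsymbol\xi,s)+m(-\boldsymbol\xi,-s)\le(g,\phi)-q(\boldsymbol\xi,s)-q(-\boldsymbol\xi,-s).$$
For fixed $x$ we have $|\phi|\le1$ and $\int|\phi|\,ds=2|v(x)|\le C$. Minkowski's inequality thus gives $\|(g,\phi)\|_\chi\le C\|g\|_0$. Consequently,
$$\|m\|_\chi\le C\|g\|_0+2\sum_{i,j}\|q_{ij}\|_\chi.$$
The left-hand side is finite by (2.1). Apply Lemma 2.1 with a small $\varepsilon$, absorb the resulting multiple of $\|m\|_\chi$, and use $0\le m_r[\nu]\le m$. □

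### 2.2. Dual problem and limit multipliers

Let $f=0$. Up to signs and an additive constant, the dual problem of [12] is to maximize
$$\mathcal D(\boldsymbol\mu):=\min_{\tilde u\in L^2(\Omega)}L_{\boldsymbol\mu}(\tilde u)-\int_\Omega\psi|\boldsymbol\mu|\,dx,\qquad L_{\boldsymbol\mu}(\tilde u):=J(G\tilde u,\tilde u)+(\boldsymbol\mu,\nabla G\tilde u),$$
over $\boldsymbol\mu\in L^2(\Omega)^3$. By [12, (2.18) and Thm. 2.2], $\sup\mathcal D=J(y,u)$, and maximizing sequences are bounded in $L^1$. They therefore have weak* cluster points among the vector measures on $\bar\Omega$. Proposition 2.1 limits how singular these measures can be.

**Theorem 2.1.** *Let $n=3$, $\Omega$ be convex, $A=-\Delta$, $f=0$ and $\psi\in L^\infty(\Omega)$. Then every weak\* cluster point $\boldsymbol\mu$ of a maximizing sequence for $\mathcal D$ satisfies*
$$|\boldsymbol\mu|(E)\le C\,\mathcal H^1_\infty(E)^{1/2}\qquad\text{for all Borel sets }E\subset\bar\Omega.$$
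*In particular, $\boldsymbol\mu$ does not charge sets of zero length.*

*Proof.* Along a subsequence, $\boldsymbol\mu_k\overset{*}{\rightharpoonup}\boldsymbol\mu$ and $|\boldsymbol\mu_k|\overset{*}{\rightharpoonup}\nu_0\ge|\boldsymbol\mu|$. In the identity
$$J(y,u)-\mathcal D(\boldsymbol\mu_k)=\big(L_{\boldsymbol\mu_k}(u)-\min L_{\boldsymbol\mu_k}\big)+\int_\Omega\big(\psi|\boldsymbol\mu_k|-\boldsymbol\mu_k\cdot\nabla y\big)\,dx,$$
the first bracket and the last integrand are nonnegative. Hence both terms tend to zero. The functionals $L_{\boldsymbol\mu_k}$ are quadratic with a common bounded Hessian, so $L'_{\boldsymbol\mu_k}(u)\to0$. This means that
$$\alpha(\Delta y,\Delta\phi)+(\boldsymbol\mu_k,\nabla\phi)\to(y_d-y,\phi)\qquad\text{for all }\phi\in W.$$
Take $\phi$ from (2.2) with $v=y$, which lies in $W$ by convexity. By (2.3),
$$\boldsymbol\mu_k\cdot\nabla\phi\ge(\eta_++\eta_-)\Big(\tfrac34\underline\psi|\boldsymbol\mu_k|-\big(\psi|\boldsymbol\mu_k|-\boldsymbol\mu_k\cdot\nabla y\big)\Big).$$
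In the limit we obtain (2.8) for every $r>0$, with $\mathbf P=(\Delta y)\,\mathrm{id}$, $\nu=3\underline\psi\nu_0/(4\alpha)$ and $g=(y_d-y)/\alpha$.

By Proposition 2.1 and Fatou's lemma, there is a $\boldsymbol\xi\in B$ with $\liminf_{r\to0}\|m_r[\nu](\boldsymbol\xi,\cdot)\|_{L^2(\mathbb R)}\le C$. Thus the image of $\nu$ under the Lipschitz function $y_{\boldsymbol\xi}$ has a density in $L^2(\mathbb R)$. The set $y_{\boldsymbol\xi}(E)$ has outer Lebesgue measure at most $C\mathcal H^1_\infty(E)$, so the Cauchy–Schwarz inequality gives the assertion. □

## 3. Discrete Problem and Recovery of Controls

We return to $n\le3$ and general $f$. Let $\mathcal T_h$ be a shape-regular, quasi-uniform family of simplicial triangulations of $\Omega$ with maximal diameter $h$. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, and let $G_h:L^2(\Omega)\to V_h$ be the Galerkin approximation of $G$. Since $G:L^2(\Omega)\to H_0^1(\Omega)$ is compact, $G_h\to G$ in the operator norm.

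Let $\psi_h$ equal $\psi_T:=|T|^{-1}\int_T\psi\,dx$ on $T\in\mathcal T_h$. The scheme of [12], which uses variational discretization [14], is
$$\left\{\begin{array}{ll}\text{minimize}&J(y_h,u)\quad\text{over }u\in L^2(\Omega)\\ \text{subject to}&y_h=G_h(u+f),\qquad|\nabla y_h|\le\psi_h.\end{array}\right.\tag{P$_h$}$$
It has a unique solution $(y_h,u_h)$.

The nodal interpolant $I_h$ is defined on $H^2(\Omega)$ and satisfies $\|v-I_hv\|_{H^1(T)}\le Ch\|D^2v\|_{0,T}$; see [5]. Comparing $\nabla I_hv$ with the mean of $\nabla v$ over $T$, we find
$$|\nabla I_hv_{|T}|\le\psi_T+Ch^{1-n/2}\|D^2v\|_{0,T}\qquad\text{for }v\in K.\tag{3.1}$$
We introduce the closed convex set
$$K_h:=\{v\in W:|\nabla I_hv|\le\psi_h\}.$$
The control that produces the discrete state $I_hv$ need not converge to $Av-f$. The next lemma repairs this by means of the smoothing property known from multigrid methods [11].

**Lemma 3.1.** *Let $v_h\to v$ in $W$. Then there are $c_h\in V_h$ and $g_h\in L^2(\Omega)$ such that*
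$$I_hv_h-c_h=G_hg_h,\qquad\|\nabla c_h\|_{L^\infty}\to0,\qquad\|g_h-Av\|_0\to0.$$

*Proof.* For $z\in H^2(\Omega)$ and $\varphi\in V_h$ put $\ell_z(\varphi)=a(I_hz-z,\varphi)$. By an inverse estimate,
$$|\ell_z(\varphi)|\le Ch\|z\|_2\|\varphi\|_1\le C\|z\|_2\|\varphi\|_0.\tag{3.2}$$
Fix $z\in C^\infty(\bar\Omega)$ and $N\in\mathbb N$. Let $\mathsf S$ be the stiffness matrix in the nodal basis $(\varphi_i)$. Choose $\theta>0$, independent of $h$, such that the absolute row sums of $\mathsf B=\theta h^{2-n}\mathsf S$ are at most one. Then the spectrum of $\mathsf B$ lies in $(0,1]$.

The vector with entries $\mathsf b_i=\theta h^{2-n}\ell_z(\varphi_i)$ satisfies $\max_i|\mathsf b_i|\le C_zh^2$. Let $c_h$ have the coefficient vector
$$\mathsf c=\sum_{j=0}^{N-1}(\mathsf I-\mathsf B)^j\mathsf b.$$
Then $\|\nabla c_h\|_{L^\infty}\le2^NC_zh$.

The vector $\mathsf x=\mathsf B^{-1}\mathsf b$ represents the solution $x_h\in V_h$ of $a(x_h,\cdot)=\ell_z$. By (3.2),
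$$|\mathsf B^{1/2}\mathsf x|^2=\theta h^{2-n}a(x_h,x_h)\le C_zh^{4-n}.$$
Since $t(1-t)^{2N}\le1/N$ on $[0,1]$, it follows that
$$|\mathsf b-\mathsf B\mathsf c|=|(\mathsf I-\mathsf B)^N\mathsf B\mathsf x|\le C_zN^{-1/2}h^{2-n/2}.$$
The coefficient vector of $\varphi\in V_h$ has length at most $Ch^{-n/2}\|\varphi\|_0$. Hence
$$|\ell_z(\varphi)-a(c_h,\varphi)|\le C_zN^{-1/2}\|\varphi\|_0.$$
Now write
$$a(I_hv_h-c_h,\varphi)-(Av,\varphi)=(A(v_h-v),\varphi)+\ell_{v_h-z}(\varphi)+\ell_z(\varphi)-a(c_h,\varphi).$$
Let $g_h-Av\in V_h$ be the $L^2$-representative of this functional. Then $I_hv_h-c_h=G_hg_h$ and
$$\|g_h-Av\|_0\le C\|v_h-v\|_2+C\|v-z\|_2+C_zN^{-1/2}.$$
As $C^\infty(\bar\Omega)$ is dense in $H^2(\Omega)$, a diagonal choice of $z$ and $N$ finishes the proof. □

**Proposition 3.1.** *Suppose that the optimal state $y$ is the limit in $W$ of functions $v_h\in K_h$. Then, as $h\to0$,*
$$\|u-u_h\|_0\to0,\qquad\|y-y_h\|_1\to0,\qquad J(y_h,u_h)\to J(y,u).\tag{3.3}$$

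*Proof.* Take $c_h$ and $g_h$ from Lemma 3.1 with $v=y$. The controls
$$\big(1+\|\nabla c_h\|_{L^\infty}/\underline\psi\big)^{-1}g_h-f$$
are feasible for (P$_h$) and converge to $u$. Hence $\limsup J(y_h,u_h)\le J(y,u)$, and $(u_h)$ is bounded.

If $u_h\rightharpoonup\tilde u$ along a subsequence, then $y_h\to G(\tilde u+f)$ in $H^1(\Omega)$. Since $\psi_h\to\psi$ in $L^2(\Omega)$, the control $\tilde u$ is feasible for (P). Lower semicontinuity and uniqueness give $\tilde u=u$ and the convergence of the optimal values. The latter implies $\|u_h\|_0\to\|u\|_0$, and (3.3) follows. □

## 4. Convergence

We can now formulate the central result.

**Theorem 4.1.** *Assume that the optimal state $y$ of (P) belongs to $H^2(\Omega)$, and that*

(a) *$n\le2$, or*

(b) *$n=3$ and $\nabla y\in L^\infty(\Omega)^3$.*

*Then (3.3) holds. In particular, if $\Omega$ is convex, then (3.3) holds for every $\psi\in L^2(\Omega)$ with $\psi\ge\underline\psi$ when $n\le2$, and for every bounded such $\psi$ when $n=3$.*

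We prepare the proof of (b) by two lemmas. In both, $n=3$ and $\underline\psi\le\psi\le M$. Put
$$\mathcal C:=\{v\in W:|\nabla v|\le M\},\qquad\mathcal E(v):=\tfrac12\|D^2v\|_0^2-(g,v),$$
where $g\in L^2(\Omega)$ is fixed. Let $\bar v$ minimize $\mathcal E$ over $K$, and let $\bar v_h$ minimize $\mathcal E$ over $K_h\cap\mathcal C$.

The set $K_h$ is defined by finitely many continuous convex inequalities, all of which are strict at $0\in\mathcal C$. Hence there are multipliers $\lambda_T\ge0$ such that $\bar v_h$ minimizes
$$\mathcal L(v):=\mathcal E(v)+\sum_{T\in\mathcal T_h}\lambda_T\big(|\nabla I_hv_{|T}|-\psi_T\big)$$
over $\mathcal C$, and $|\nabla I_h\bar v_{h|T}|=\psi_T$ whenever $\lambda_T>0$. From $\mathcal E(\bar v_h)=\mathcal L(\bar v_h)\le\mathcal L(0)$ we infer
$$\|\bar v_h\|_2+\sum_T\lambda_T\le C.\tag{4.1}$$

**Lemma 4.1.** *The multipliers satisfy $\sum_T\lambda_T^2\le Ch$.*

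*Proof.* Let $\phi$ be given by (2.2) with $v=\bar v_h$ and $r=\kappa h$, where $\kappa\ge2M$ is fixed below. For $0<t\le r$ we have $t(\eta_++\eta_-)\le1$. By (2.3),
$$|\nabla(v-t\phi)|\le\big(1-t(\eta_++\eta_-)\big)M+t(\eta_++\eta_-)|\boldsymbol\xi|\le M.$$
Thus $v-t\phi\in\mathcal C$. Differentiating $\mathcal L(v-t\phi)$ at $t=0$ gives
$$(D^2v,D^2\phi)+\sum_{\lambda_T>0}\lambda_T\,\mathbf t_T\cdot\nabla I_h\phi_{|T}\le(g,\phi),\qquad\mathbf t_T:=\nabla I_hv_{|T}/\psi_T,\tag{4.2}$$
where the $\mathbf t_T$ are unit vectors.

Let $x_T$ be the barycenter of $T$, and put $v_\pm=v_{\pm\boldsymbol\xi}\mp s$. On $T$ we have $|v_\pm-v_\pm(x_T)|\le2Mh\le r$. Since $|\eta_r'|\le\eta_r/r$, the function $\eta_r$ changes by a bounded factor over a distance $r$. Taylor's formula therefore gives, on $T$,
$$\big|F_r(v_\pm)-F_r(v_\pm(x_T))-\eta_\pm(x_T)\big(v_\pm-v_\pm(x_T)\big)\big|\le C\eta_\pm(x_T)M^2h^2/r.$$
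Interpolating and using an inverse estimate, we obtain
$$\big|\nabla I_hF_r(v_\pm)_{|T}-\eta_\pm(x_T)\big(\nabla I_hv_{|T}\pm\boldsymbol\xi\big)\big|\le C\eta_\pm(x_T)M^2/\kappa.$$
Fix $\kappa$ such that $CM^2/\kappa\le\underline\psi/4$. For $\lambda_T>0$ it follows that
$$\mathbf t_T\cdot\nabla I_h\phi_{|T}\ge\tfrac12\underline\psi\,(\eta_++\eta_-)(x_T).$$
So (4.2) implies (2.8) with $\mathbf P=D^2v$ and $\nu=\frac12\underline\psi\sum_T\lambda_T\delta_{x_T}$. Keeping only the diagonal terms in (2.1), we conclude from Proposition 2.1 and (4.1) that
$$\frac cr\sum_T\lambda_T^2\le\|m_r[\nu]\|_\chi^2\le C.\qquad\square$$

**Lemma 4.2.** *Every element of $K$ is the limit in $W$ of elements of $K_h$.*

*Proof.* We first show that $\bar v_h\to\bar v$. Since $\bar v\in K\subset\mathcal C$, estimate (3.1) yields
$$\mathcal E(\bar v_h)\le\mathcal L(\bar v)\le\mathcal E(\bar v)+Ch^{-1/2}\sum_T\lambda_T\|D^2\bar v\|_{0,T}.$$
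For $t>0$ let $R_t$ equal $|D^2\bar v|$ where $|D^2\bar v|>t$, and zero elsewhere. Then $\|D^2\bar v\|_{0,T}\le th^{3/2}+\|R_t\|_{0,T}$. By (4.1) and Lemma 4.1,
$$\mathcal E(\bar v_h)\le\mathcal E(\bar v)+Cth+C\|R_t\|_0.$$
Letting $h\to0$ and then $t\to\infty$, we get $\limsup\mathcal E(\bar v_h)\le\mathcal E(\bar v)$.

Every weak cluster point of $(\bar v_h)$ lies in $K$, because $\|I_h\bar v_h-\bar v_h\|_1\le Ch$, the embedding $W\subset H^1(\Omega)$ is compact, and $\psi_h\to\psi$. Hence $\bar v_h\rightharpoonup\bar v$ and $\mathcal E(\bar v_h)\to\mathcal E(\bar v)$. This gives strong convergence.

Let $z_g\in W$ be the Riesz representative of $(g,\cdot)$. Then $\bar v_h$ and $\bar v$ are the metric projections of $z_g$ onto $K_h\cap\mathcal C$ and $K$, respectively. The set $\{z_g:g\in L^2(\Omega)\}$ is dense in $W$, since its orthogonal complement is trivial. As projections are nonexpansive, the projections of any $v\in W$ onto $K_h\cap\mathcal C$ converge to its projection onto $K$. For $v\in K$ this is the assertion. □

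**Proof of Theorem 4.1.** In case (a),
$$\delta_h:=Ch^{1-n/2}\max_T\|D^2y\|_{0,T}\to0$$
by the absolute continuity of the integral. By (3.1), the functions $(1+\delta_h/\underline\psi)^{-1}y$ lie in $K_h$, and they converge to $y$.

In case (b), put $M=\max\{\underline\psi,\|\nabla y\|_{L^\infty}\}$ and apply Lemma 4.2 to the bound $\min\{\psi,M\}$. Its element averages do not exceed $\psi_h$, so $y$ is again a limit of elements of $K_h$.

In both cases Proposition 3.1 gives (3.3). For convex $\Omega$ we have $y\in H^2(\Omega)$ by [9, Thm. 3.2.1.2]. □

**Remark 4.1.** For $n\ge2$, Theorem 4.1 cannot be obtained from the density of smooth feasible functions. Take $v_0\in C_c^\infty(\Omega)$ with $\max|\nabla v_0|=2$. A smooth function $v$ is made constant near $x_j$ by passing to $v-\theta(v-v(x_j))$, where $\theta$ is a logarithmic cut-off function at $x_j$. The change in $H^2$ and the increase of $\max|\nabla v|$ can be made arbitrarily small. Repeat this at a sequence of points, leaving the earlier flat balls untouched, so that the union $O$ of these balls is dense. This produces $v\in W$ close to $v_0$, with $|\nabla v|\le3$ and $\nabla v=0$ on $O$. For $\psi=1$ on $O$ and $\psi=3$ elsewhere, we have $v\in K$. However, every element of $K\cap C^1(\Omega)$ has gradient bounded by one, so $v$ is not in the closure of this set.

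**Remark 4.2.** For $A=-\Delta$ and bounded $\psi$, the assumption $y\in H^2(\Omega)$ also holds on non-convex polygons. Indeed, $y$ is the sum of an $H^2$-function and corner singular functions [9, Chap. 4]. The gradient of the former lies in every $L^q$ with $q<\infty$, while those of the latter do not, so the singular part vanishes; cf. [20].

## 5. A Counterexample

Let $\Omega=(0,1)^3$, $A=-\Delta$ and $\alpha=1$. Divide $\Omega$ into grid cubes of side $2^{-l}$. Divide each of these into the six congruent tetrahedra that share its diagonal parallel to $(1,1,1)$. This defines $\mathcal T_h$ with $h=\sqrt3\,2^{-l}$.

**Theorem 5.1.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. There are $y_d,f\in L^2(\Omega)$ and $\psi\in H^1(\Omega)$, with $\psi\ge\underline\psi>0$ and $\int_\Omega\Phi(\psi)\,dx<\infty$, such that the solution of (P) satisfies $|\nabla y|\le\psi/2$ and yet, along a sequence $h\to0$,*
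$$\|u-u_h\|_0\ge c,\qquad\|y-y_h\|_0\ge c,\qquad J(y_h,u_h)\ge J(y,u)+c.$$

For $\Phi=\exp$, the bound lies in $L^q(\Omega)$ for all $q<\infty$.

The construction resembles a short circuit. Pairs of long thin wires, on which $\psi$ is small, tie the slope of a feasible state on one scale to its slope on the next. On each scale, one mesh connects the two wires through a chain of tetrahedra on which $\psi_h$ is too small.

We use orthonormal coordinates $x=(x',x_3)$ with $\mathbf e_3$ parallel to $(1,1,1)$. Cubes other than grid cubes are aligned with these coordinates. The parameters $\tau_0\in(0,\frac14]$, $L_0\ge10$ and $\delta\in(0,1]$ are fixed at the end. Until then, constants $C$ do not depend on them, on $\Phi$, or on the indices $j,k$.

### 5.1. The building block

Let $0<\tau\le\frac14$ and $L\ge10$. Choose a smooth odd function $\sigma$ with
$$0\le\sigma'\le2,\qquad\sigma'=2\text{ on }[-1,1],\qquad\sigma'(t)=0\text{ for }|t|\ge1+\tau,\qquad|\sigma''|\le C/\tau.$$
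Put $b=\sigma(1+\tau)\in[2,\frac52]$. Fix $\vartheta\in C_c^\infty((-5,5)^3)$ with $\vartheta=1$ on $[-4,4]^3$, and let
$$Y_0=x_3+\vartheta\,(\sigma(x_3)-x_3).$$
Since $\sigma(b)=b$, we have $Y_0=\pm b$ on the wires $\Gamma_\pm:=[0,L]\times\{0\}\times\{\pm b\}$.

Let $\rho_\pm=\operatorname{dist}(\cdot,\Gamma_\pm)$ and $\theta_\pm=\theta(-L^{-1}\log\rho_\pm)$. Here $\theta$ is a fixed smooth function with $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$. Define
$$Y:=Y_0-\theta_+(Y_0-b)-\theta_-(Y_0+b)\in C^{1,1}(\mathbb R^3).$$
We have $|Y_0\mp b|\le C\rho_\pm$ and $\rho_\pm|\nabla\theta_\pm|+\rho_\pm^2|D^2\theta_\pm|\le C/L$. Moreover, the integral of $(L\rho_\pm)^{-2}$ over $\{e^{-2L}<\rho_\pm<e^{-L}\}$ is at most $C$. Hence
$$|\nabla Y|\le C,\qquad\|D^2Y\|_{L^2(\mathbb R^3)}^2\le C/\tau.\tag{5.1}$$
Furthermore:

- $Y-x_3$ has compact support in $\{|x|<2L\}$;
- $Y=\sigma(x_3)$ on $[-4,4]^3$;
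- $\nabla Y=0$ within distance $e^{-2L}$ of $\Gamma_\pm$.

### 5.2. Construction of the data

Let $\tau_k=\tau_0(k+1)^{-2}$ and $L_k=L_02^{k/2}$. Let $Y_k,\sigma_k,b_k$ belong to the block with these parameters. Fix an open cube $U_0\Subset\Omega$ and $y^0\in C_c^\infty(\Omega)$ with $\nabla y^0=\mathbf e_3$ on $U_0$.

Suppose that $\nabla y^k=2^k\mathbf e_3$ on a finite union $U_k$ of disjoint congruent cubes. We obtain $y^{k+1}$ in two steps.

*Wires.* Subdivide $U_k$ into $N_k$ congruent cubes $Q$, called cells, with centers $x_Q$. Define $R_k$ by
$$N_kR_k4^k=\tau_k(k+1)^{-4}.\tag{5.2}$$
The side length of the cells is proportional to $N_k^{-1/3}$, whereas $R_k\le1/N_k$. For large $N_k$, each cell therefore contains the ball of radius $2L_kR_k$ about its center.

In the local coordinates $\hat x=(x-x_Q)/R_k$, replace $y^k$ on $Q$ by $y^k(x_Q)+2^kR_kY_k(\hat x)$. Let $U_{k+1}$ be the union of the cubes $\{\hat x\in(-1,1)^3\}$, on which the new gradient is $2^{k+1}\mathbf e_3$. Its measure $8N_kR_k^3\le8N_k^{-2}$ can be made as small as we wish.

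*Short circuit.* Choose a mesh size $h_k$ such that
$$h_k^{1/2}\le\tau_jR_j\quad\text{and}\quad h_k\le e^{-2L_j}R_j\qquad\text{for all }j\le k.\tag{5.3}$$
In particular, $h_k\le\tau_jR_j/4$. In each cell pick a mesh vertex $x_*$ within distance $h_k$ of the point $\hat x=(3,0,0)$.

Fix a smooth function $S$ with $S(0)=0$, $S(t+1)=S(t)+1$ and $0\le S'\le12$, such that $S'(t)=0$ if $\operatorname{dist}(t,\mathbb Z)\ge\frac1{12}$. Fix also $\vartheta_0\in C_c^\infty(\{|x'|<2\})$ with $0\le\vartheta_0\le1$ and $\vartheta_0=1$ on $\{|x'|\le1\}$. Put
$$\pi(x)=h_k\,\vartheta_0\Big(\frac{x'-x_*'}{h_k}\Big)\big(S(t)-t\big),\qquad t=\frac{x_3-x_{*,3}}{h_k}.$$
On $\{\hat x\in[-4,4]^3\}$ replace $Y_k(\hat x)=\sigma_k(\hat x_3)$ by $\sigma_k(\hat x_3+\pi/R_k)$. The result is $y^{k+1}$.

Since $|\pi|\le h_k$, this second step acts only in the cylinder
$$\{|x'-x_*'|\le2h_k,\ |\hat x_3|\le1+\tfrac54\tau_k\}.$$
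The cylinder has volume at most $Ch_k^2R_k$ and meets neither $U_{k+1}$ nor the flat tubes around the wires. In it, $|\nabla y^{k+1}|\le C2^k$ and $|D^2y^{k+1}|\le C2^k/h_k$. Together with (5.1) and (5.2), this gives
$$\|D^2(y^{k+1}-y^k)\|_0^2\le CN_kR_k4^k/\tau_k=C(k+1)^{-4}.$$
Thus $y^k\to y$ in $W$, with $\|y\|_2\le C$ and $y=y^{k+1}$ outside $U_{k+1}$. We set
$$\psi:=\delta+2|\nabla y|,\qquad y_d:=y,\qquad f:=-\Delta y.\tag{5.4}$$
Then $\psi\in H^1(\Omega)$, and $(y,0)$ solves (P) with optimal value zero.

There is a constant $C_*$ with $\psi\le C_*2^k$ on $U_k\setminus U_{k+1}$, and $\psi$ is bounded outside $U_0$. At each step we take $N_k$ so large that $\Phi(C_*2^{k+1})|U_{k+1}|\le2^{-k}$. Then $\int_\Omega\Phi(\psi)\,dx<\infty$.

### 5.3. Failure of convergence

**Proof of Theorem 5.1.** Let $h=h_k$ and $z=G(u_h+f)$. Comparison with the control $-f$ gives $\|u_h\|_0\le C$, and so $\|z\|_2\le C$. The embedding $H^2\subset C^{0,1/2}$ and standard finite element estimates [5] yield
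$$|z(x)-z(\tilde x)|\le C|x-\tilde x|^{1/2},\qquad\|z-y_h\|_{L^\infty}\le Ch^{1/2}.\tag{5.5}$$

Fix a cell $Q$ of level $j\le k$. Write $\hat z(\hat x)=z(x)/(2^jR_j)$ and $b=b_j$. Suppose that $\psi\le2^j\gamma$ within distance $h$ of the segment joining two points with local coordinates $\hat x$ and $\hat w$. Then the discrete constraint, (5.5) and (5.3) imply
$$|\hat z(\hat x)-\hat z(\hat w)|\le\gamma|\hat x-\hat w|+C\tau_j.\tag{5.6}$$
Define
$$V_Q:=\frac{\hat z(0,0,b)-\hat z(0,0,-b)}{2b},\qquad\Lambda_j:=\frac{2^{-j}}{|U_j|}\int_{U_j}\partial_3z\,dx,\qquad\varepsilon_j:=\tau_j+\delta L_j2^{-j}.$$
Let $\bar V_j$ be the mean of $V_Q$ over the cells of level $j$.

(i) *From $U_j$ to the wires.* By (5.3), $\psi=\delta$ within distance $h$ of the wires. Let $\Sigma$ be the rectangle $\{\hat x\in[0,L_j]\times\{0\}\times[-b,b]\}$ between them. By (5.6), the mean of $2^{-j}\partial_3z$ over $\Sigma$ differs from $V_Q$ by at most $C\varepsilon_j$.

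Let $Z\subset Q$ be the box $\{\hat x\in[0,L_j]\times[0,1]\times[-b,b]\}$. Put $g=\partial_3z$, and denote its mean values by subscripts. Integration in $x_2$ gives
$$|g_\Sigma-g_Z|\le R_j|Z|^{-1/2}\|\nabla g\|_{0,Q}.$$
The scale-invariant Sobolev–Poincaré inequality on $Q$ gives
$$|g_Z-g_Q|\le|Z|^{-1/6}\|g-g_Q\|_{L^6(Q)}\le C|Z|^{-1/6}\|\nabla g\|_{0,Q}.$$
As $|Z|=2bL_jR_j^3$, we obtain $|g_\Sigma-g_Q|\le CR_j^{-1/2}L_j^{-1/6}\|\nabla g\|_{0,Q}$. The mean of $\|\nabla g\|_{0,Q}$ over the cells is at most $CN_j^{-1/2}$. Using (5.2), we arrive at
$$|\Lambda_j|\le|\bar V_j|+C\varepsilon_j+C\tau_j^{-1/2}(j+1)^2L_j^{-1/6}.\tag{5.7}$$

(ii) *From the wires to $U_{j+1}$, for $j<k$.* Let $\hat x'\in(-1,1)^2$. Join $(0,0,b)$ to $(\hat x',1+2\tau_j)$ by a segment, and continue vertically to $(\hat x',1+h/R_j)$. Within distance $h$ of the first segment we have $\psi=\delta$. Within distance $h$ of the second we have $\psi\le C_*2^j$.

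Apply (5.6) to both segments, and (5.5) to the remaining piece of length $h$. Arguing in the same way below the cube, we find
$$|\hat z(\hat x',\pm1)-\hat z(0,0,\pm b)|\le C\varepsilon_j.$$
So the mean of $2^{-j-1}\partial_3z$ over $Q\cap U_{j+1}$ differs from $\frac b2V_Q$ by at most $C\varepsilon_j$. Since $b\ge2$,
$$|\bar V_j|\le|\Lambda_{j+1}|+C\varepsilon_j.\tag{5.8}$$

(iii) *The short circuit, for $j=k$.* The line $x_*+\mathbb R\mathbf e_3$ consists of diagonals of grid cubes. Consider those grid cubes whose diagonals meet $\{|\hat x_3|\le b\}$. On them $x_3+\pi=x_{*,3}+hS(t)$, and hence $|\nabla y|\le2^{k+1}S'(t)\le24\cdot2^k$.

In each such cube, $S'(t)$ vanishes outside two corner simplices of relative volume $1/384$ each. Thus the mean of $\psi$ over the cube is at most $\delta+2^k/4$. The same bound holds for $\psi_T$ on at least one of its six tetrahedra, and the diagonal is an edge of this tetrahedron. Consequently,
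$$|\partial_3y_h|\le\delta+2^k/4\qquad\text{on the part of the line where }|\hat x_3|\le b.$$
The points $(0,0,\pm b)$ are joined to the line by horizontal segments, and $\psi=\delta$ within distance $h$ of these. By (5.5) and (5.6),
$$|\bar V_k|\le\tfrac14+C\varepsilon_k.\tag{5.9}$$

Summing (5.7)–(5.9) over $j\le k$ yields
$$|\Lambda_0|\le\frac14+C\sum_{j\ge0}\Big(\frac{\tau_0}{(j+1)^2}+\delta L_02^{-j/2}+\tau_0^{-1/2}L_0^{-1/6}(j+1)^32^{-j/12}\Big).$$
Choose first $\tau_0$ small, then $L_0$ large, and finally $\delta$ small. Then $|\Lambda_0|\le\frac12$ for every $k$.

On the other hand, $y-y^0$ has compact support in $U_0$, so the mean of $\partial_3y$ over $U_0$ equals one. Since $z-y=Gu_h$, we conclude that
$$\tfrac14|U_0|\le\|\nabla(z-y)\|_0^2\le\|u_h\|_0\,\|z-y\|_0.$$
Both factors on the right are bounded above, so both are bounded away from zero. In view of (5.5), $u=0$ and $J(y,u)=0$, the three assertions follow for $h=h_k$ and large $k$. □

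**Remark 5.1.** With the same $\psi$, the controls also fail to converge for $f=0$ and a suitable $y_d\in C_c^\infty(\Omega)$. Indeed, in the variable $u+f$, the feasible set of (P$_h$) does not depend on $(y_d,f)$, and the minimizer is a nonexpansive function of $G_hy_d+f$. The same holds for (P) with $Gy_d+f$. Since $G_h\to G$ and $G(C_c^\infty(\Omega))$ is dense in $L^2(\Omega)$, it suffices to choose $\tilde y_d\in C_c^\infty(\Omega)$ with $\|G\tilde y_d-Gy_d-f\|_0\le c/4$.
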